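\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\der}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defin}[prop]{Definition}
\newtheorem{theo}[prop]{Theorem}

\begin{document}
\begin{frontmatter}

\title{Refined bounds of the $\beta$-mixing coefficient for point processes, with applications to strongly Rayleigh and attractive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Poinas bounded the $\beta$-mixing coefficient of a point process between two sets by a series built from its intensity functions. Under weaker moment assumptions, we prove a one-parameter family of bounds whose endpoint already implies his inequality, and a second bound in terms of truncated intensity functions. For strongly Rayleigh processes, we deduce that the first term of his series is enough, up to a factor logarithmic in the mean number of points in one of the sets. The other set may have infinite volume. For attractive processes on a bounded window with a positive bounded Papangelou intensity, the first term is itself an upper bound.
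\end{abstract}

\end{frontmatter}

\section{Introduction}

Limit theorems for dependent data require a measure of the dependence between distant observations. The $\beta$-mixing coefficient is one of the most useful, because it is the cost of coupling two observations with independent ones \cite{Berbee,Bradley}. In the statistics of spatial point processes, it is typically needed between a bounded set and the complement of a larger set, with some control of its growth with the size of the first one \cite{HLS}.

For a point process with intensity functions $\rho_n$ and disjoint sets $A,B$, Poinas \cite[Theorem 3.1]{Poinas} proved that this coefficient satisfies
\begin{equation}\label{poinas}
\beta(A,B)\leq S(A,B):=\sum_{m,n\geq1}\frac{2^{m+n-1}}{m!\,n!}\int_{A^m\times B^n}|\rho_{m+n}(x,y)-\rho_m(x)\rho_n(y)|\der\mu^{m+n},
\end{equation}
provided that the number $N_W$ of points in any bounded set $W$ satisfies $\E[4^{N_W}]<\infty$. In his application to determinantal point processes (DPPs), summing the series produces a factor exponential in the volumes of both sets. As he points out, this gives no bound when $B$ has infinite volume. The first term of the series is $2c(A,B)$, where
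$$c(A,B):=\int_{A\times B}|\rho_2(x,y)-\rho_1(x)\rho_1(y)|\der\mu^2 .$$

We know of no later improvement of \eqref{poinas} for general point processes, but there are several related results. For positively or negatively associated processes, $c(A,B)$ controls the weaker $\alpha$-mixing coefficient \cite{PDL}. The same type of inequality gives the tail triviality of discrete strongly Rayleigh processes \cite{ABZ}. Limit theorems can also be derived from the approximate factorization of the $\rho_n$ without any mixing coefficient \cite{BYY}. Suitable $\beta$-mixing rates imply the integrability of the truncated intensity functions, known as Brillinger mixing \cite{HP}, and a strong form of this property has been related to tail triviality \cite{Heinrich}. Results for specific models include the $\psi$-mixing of some DPPs on $\mathbb{Z}$ \cite{FLQ}, the decorrelation of multiplicative functionals of DPPs \cite{Bufetov} and the spatial mixing of repulsive Gibbs processes at low activity \cite{MP}.

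We refine \eqref{poinas} in two ways. First, we reveal a proportion $s$ of the points of $A$, one at a time, and we only expand over the points that remain. This gives a family of bounds, indexed by $s$, for bounded $A$ with $\E[3^{N_A}]<\infty$ and arbitrary $B$. Under the assumption of \cite{Poinas}, the bound at $s=0$ is at most $S(A,B)$, and other values of $s$ can do much better. For every strongly Rayleigh process, a class of repulsive processes much larger than that of Hermitian DPPs, we obtain
\begin{equation}\label{introSR}
\beta(A,B)\leq 2c(A,B)\big(1+\log(1+8\E N_A)\big)
\end{equation}
whenever $\E N_A<\infty$. The constant $2$ is optimal, and so is the linear dependence on $c(A,B)$. We do not know whether the logarithm can be removed for the whole class. For attractive processes on a bounded window, with a positive bounded Papangelou intensity, we obtain $\beta(A,B)\leq2c(A,B)$.

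Second, we show that if $\E[2^{N_W}]<\infty$ for bounded $W$, then $\rho_{m+n}-\rho_m\rho_n$ can be replaced in \eqref{poinas} by the truncated intensity function, at the price of a factor $4/\pi$. The new series does not always converge. Under a Brillinger-type condition, it is bounded linearly in the volume of $A$, uniformly in $B$.

The proofs borrow several ideas. The expansion by lower differences is that of \cite{Poinas}. Revealing the points of a strongly Rayleigh process in random order goes back to Pemantle and Peres \cite{PP}, and the continuous-time version used here is essentially the negative-fields localization of Chen and Eldan \cite{CE}. Exponentials of signed measures are a classical tool of compound Poisson approximation, see for instance \cite{BC}. For binary spins with the FKG property, Aizenman and Warzel \cite[Theorem 6.4]{AW} derived total variation estimates from two-point functions, and our result on attractive processes is a continuum counterpart of theirs.

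Section \ref{Sec1} fixes the notation and introduces the thinned process. The two general inequalities are proved in Section \ref{Sec2}. The first one is applied to strongly Rayleigh processes in Section \ref{Sec3} and to attractive processes in Section \ref{Sec4}.

\section{Preliminaries}\label{Sec1}

\subsection{Intensity functions}

Let $\mu$ be a Radon measure on $\R^d$. The main example is the Lebesgue measure, which is always our choice for stationary processes, but we also need counting measures. All sets are Borel. A configuration is a locally finite counting measure, possibly with multiple points. We write $x+y$ for the superposition of two configurations and $|x|$ for the number of points of $x$. Multiple points are treated as distinct, so that a sum over $x\subset z$ has $2^{|z|}$ terms. The restriction of a point process $X$ to $A$ is denoted by $X_A$, its law by $P_A$, and $N_A:=|X_A|$.

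The measure $\lambda_A$ on the finite configurations of $A$ is defined by
$$\int f\der\lambda_A=\sum_{n\geq0}\frac1{n!}\int_{A^n}f\der\mu^n .$$
For non-negative or integrable $F$, it satisfies the standard identity
\begin{equation}\label{split}
\int\sum_{x\subset z}F(x,z-x)\der\lambda_A(z)=\iint F(x,y)\der\lambda_A(x)\der\lambda_A(y).
\end{equation}

\begin{defin}
The intensity function $\rho$ of $X$ is defined by
$$\E\Big[\sum_{x\subset X_A}f(x)\Big]=\int f\rho\der\lambda_A$$
for all bounded $A$ and $f\geq0$. The truncated intensity function $\kappa$, or factorial cumulant density, is defined recursively on non-empty configurations by $\rho(x)=\sum_\pi\prod_{y\in\pi}\kappa(y)$, where $\pi$ runs over the partitions of $x$. Their restrictions to $n$ points are denoted by $\rho_n$ and $\kappa_n$.
\end{defin}

Throughout the paper, we assume that all the $\rho_n$ exist and are locally integrable.

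\subsection{Mixing coefficients}

For a finite signed measure $Q$, let $\|Q\|_1$ be the total mass of $|Q|$ and let $\|Q\|:=\frac12\|Q\|_1$. For two random elements $U,V$, the coefficient $\beta(U,V)$ is the distance, for $\|\cdot\|$, between their joint law and the product of their laws. For disjoint sets $A$ and $B$, we write
$$\beta(A,B):=\beta(X_A,X_B)=\E\big\|\Prob(X_B\in\cdot\mid X_A)-P_B\big\|,$$
and for $p,q\in(0,\infty]$ we put
$$\beta_{p,q}(r):=\sup\{\beta(A,B):\mu(A)\leq p,\ \mu(B)\leq q,\ \dist(A,B)>r\}.$$
The total variation distance can be computed on any generating algebra. Hence $\beta(A,B)$ is the supremum of $\beta(Z,Y)$, where $Z$ and $Y$ are the vectors of counts of finitely many disjoint bounded subsets of $A$ and $B$ respectively.

We write $P\preceq Q$ when $\int f\der P\leq\int f\der Q$ for all bounded $f$ that are non-decreasing for inclusion. For any event $E$, the function $\eta\mapsto|\eta|-\one_E(\eta)$ is non-decreasing. Therefore, for laws with a finite mean number of points,
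\begin{equation}\label{mono}
P\preceq Q\quad\Longrightarrow\quad\|Q-P\|\leq\int|\eta|\der Q(\eta)-\int|\eta|\der P(\eta).
\end{equation}

\subsection{Lower difference and thinning}

As in \cite{Poinas}, the lower difference of $f$ is $\check f(y):=\sum_{z\subset y}(-1)^{|y|-|z|}f(z)$. It satisfies $f(\eta)=\sum_{y\subset\eta}\check f(y)$ and $|\check f(y)|\leq2^{|y|}\sup|f|$. Let $Q$ be a signed measure on the finite configurations of $B$ with $\int3^{|\eta|}\der|Q|<\infty$ and with (signed) intensity function $q$. Fubini's theorem gives $\int f\der Q=\int\check f q\der\lambda_B$ for bounded $f$, so that
\begin{equation}\label{lower}
\|Q\|\leq\frac12\int2^{|y|}|q(y)|\der\lambda_B(y).
\end{equation}

Now fix a bounded set $A$ and a set $B$ disjoint from $A$. Since $P_A\leq\rho\,\lambda_A$, the law of $(X_A,X_B)$ can be written as $\lambda_A(\mathrm{d}x)J(x)(\mathrm{d}\eta)$, where $J(x)$ is a finite measure with total mass $j(x)$. For $s\in[0,1)$, we define
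$$J_s(x):=\int(1-s)^{|y|}J(x+y)\der\lambda_A(y).$$
Let $j_s(x)$ be the total mass of $J_s(x)$ and let $\nu_s(x):=J_s(x)/j_s(x)$. When $j_s(x)$ is zero or infinite, we set $\nu_s(x):=P_B$; this choice plays no role.

We give the points of $X_A$ independent uniform marks in $[0,1]$ and call $X^s$ the configuration of those with mark at most $s$. By \eqref{split}, the law of $(X^s,X_B)$ is $s^{|x|}\lambda_A(\mathrm{d}x)J_s(x)(\mathrm{d}\eta)$. Thus $\nu_s(X^s)$ is the conditional law of $X_B$ given $X^s$. The same identity gives, for $f\geq0$,
\begin{equation}\label{campbell}
\E\Big[\sum_{x\subset X_A}f(x,X_B)\Big]=\iint f(x,\eta)\,J_0(x)(\mathrm{d}\eta)\der\lambda_A(x).
\end{equation}
In particular, $j_0=\rho$ almost everywhere.

\begin{defin}
For $k\geq1$ and $s\in[0,1)$, the influence of $k$ additional points of $A$ on $B$ is
$$b_k(s):=\frac1{k!}\int s^{|x|}\int_{A^k}j_s(x+y)\,\|\nu_s(x+y)-\nu_s(x)\|\der\mu^k(y)\der\lambda_A(x).$$
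\end{defin}

These quantities can be expressed through the intensity functions. If $B$ is bounded and $\E[4^{N_{A\cup B}}]<\infty$, then \eqref{split} and \eqref{campbell} show that $J_s(x)$ has the intensity function $y\mapsto\int(-s)^{|z|}\rho(x+y+z)\der\lambda_A(z)$.

\section{$\beta$-mixing bounds for general point processes}\label{Sec2}

The following theorem is our main general result. Its last statement shows that it contains \eqref{poinas}.

\begin{theo}\label{main}
Let $X$ be a point process, $A$ a bounded set and $B$ any set disjoint from $A$. Then
\begin{equation}\label{main1}
\beta(A,B)\leq2\int_0^1b_1(t)\der t.
\end{equation}
If $\E[3^{N_A}]<\infty$, then for all $s\in[0,1)$,
\begin{equation}\label{main2}
\beta(A,B)\leq\Phi(s):=2\int_0^sb_1(t)\der t+\sum_{k\geq1}2^k(1-s)^kb_k(s).
\end{equation}
If $\E[4^{N_W}]<\infty$ for all bounded $W$, then $\Phi(0)\leq S(A,B)$.
\end{theo}

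The proof rests on two lemmas. The first measures the effect of revealing $X^s$, and the second that of revealing the rest of $X_A$.

\begin{lem}\label{path}
For all $s\in[0,1)$, we have $\E\|\nu_s(X^s)-P_B\|\leq2\int_0^sb_1(t)\der t$.
\end{lem}

\begin{proof}
By \eqref{campbell}, almost surely every $x\subset X_A$ satisfies $0<j_0(x)<\infty$. For such an $x$, the measure $J_t(x)$ is a power series in $1-t$ whose coefficients are positive measures with summable masses. So $j_t(x)>0$ for $t<1$, and $t\mapsto J_t(x)$ is continuous in norm on $[0,1)$ and continuously differentiable on $(0,1)$. Its derivative is $-\int_AJ_t(x+a)\der\mu(a)$, whence
$$\partial_t\nu_t(x)=-\frac1{j_t(x)}\int_Aj_t(x+a)\big(\nu_t(x+a)-\nu_t(x)\big)\der\mu(a).$$

The path $t\mapsto\nu_t(X^t)$ starts at $P_B$ and has finitely many jumps. We bound $\|\nu_s(X^s)-P_B\|$ by its length on $[0,s]$. Since $X^t$ has density $t^{|x|}j_t(x)$ with respect to $\lambda_A$, the expected length of the continuous part is
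$$\int_0^s\int t^{|x|}j_t(x)\|\partial_t\nu_t(x)\|\der\lambda_A(x)\der t\leq\int_0^sb_1(t)\der t.$$
Each jump happens at the mark $t$ of a point $a$. Conditioning on $X_A=z$, we find that the expected sum of the jump sizes is
$$\int_0^s\int j(z)\sum_{a\in z}\sum_{x\subset z-a}t^{|x|}(1-t)^{|z|-|x|-1}\|\nu_t(x+a)-\nu_t(x)\|\der\lambda_A(z)\der t.$$
By two applications of \eqref{split}, this equals $\int_0^sb_1(t)\der t$.
\end{proof}

\begin{lem}\label{rest}
If $\E[3^{N_A}]<\infty$, then for all $s\in[0,1)$,
$$\E\big\|\Prob(X_B\in\cdot\mid X_A)-\nu_s(X^s)\big\|\leq\sum_{k\geq1}2^k(1-s)^kb_k(s).$$
\end{lem}

\begin{proof}
By \eqref{split}, the left-hand side is
\begin{equation}\label{lhs}
\iint s^{|x|}(1-s)^{|y|}\|J(x+y)-j(x+y)\nu_s(x)\|\der\lambda_A(y)\der\lambda_A(x).
\end{equation}
The function $w\mapsto\int2^{|z|}j(w+z)\der\lambda_A(z)$ has integral $\E[3^{N_A}]$, so it is finite almost everywhere. Where it is finite, \eqref{split} applies and gives the inversion formula
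$$\int(s-1)^{|z|}J_s(w+z)\der\lambda_A(z)=\int\big((s-1)+(1-s)\big)^{|z|}J(w+z)\der\lambda_A(z)=J(w).$$
The same formula holds for the total masses. Hence, for almost all $(x,y)$,
$$J(x+y)-j(x+y)\nu_s(x)=\int(s-1)^{|z|}j_s(x+y+z)\big(\nu_s(x+y+z)-\nu_s(x)\big)\der\lambda_A(z).$$
We insert this in \eqref{lhs}, move the norm inside the integral and merge $y$ and $z$ by \eqref{split}. A configuration of $k$ points can be split as $y+z$ in $2^k$ ways, each with weight $(1-s)^k$, which gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The left-hand side in Lemma \ref{path} is $\beta(X^s,X_B)$. It differs from $\beta(A,B)$ by at most $2\Prob(X^s\neq X_A)\leq2(1-s)\E N_A$. Letting $s\to1$ gives \eqref{main1}. Inequality \eqref{main2} follows from the two lemmas and the triangle inequality.

For the last statement, note that $b_m(0)=\frac1{m!}\int_{A^m}\|Q_x\|\der\mu^m(x)$ with $Q_x:=J_0(x)-\rho(x)P_B$. Suppose first that $B$ is bounded. By \eqref{campbell}, for almost all $x\in A^m$, the measure $Q_x$ has intensity function $y\mapsto\rho(x+y)-\rho(x)\rho(y)$. It also satisfies $\int3^{|\eta|}\der|Q_x|<\infty$ for almost all $x$, because $\E[N_A^m3^{N_B}]$ and $\E[3^{N_B}]$ are finite. Then \eqref{lower} gives $\sum_m2^mb_m(0)\leq S(A,B)$. If $B$ is unbounded, $\|Q_x\|$ is the increasing limit of the same norms for bounded subsets of $B$, and we conclude by monotone convergence.
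\end{proof}

Our second inequality has the same form as \eqref{poinas}, with the truncated intensity functions. The difference $\rho(x+y)-\rho(x)\rho(y)$ is a sum over partitions of $x+y$, and many of them have blocks contained in $A$ or in $B$. These blocks produce powers of the volumes. The next theorem removes them.

\begin{theo}\label{cumul}
Let $X$ be a point process such that $\E[2^{N_W}]<\infty$ for all bounded $W$. For disjoint sets $A$ and $B$, bounded or not, put
$$T(A,B):=\sum_{m,n\geq1}\frac{2^{m+n-1}}{m!\,n!}\int_{A^m\times B^n}|\kappa_{m+n}(x,y)|\der\mu^{m+n}.$$
If $T(A,B)<\pi/2$, then $\beta(A,B)\leq\tan T(A,B)$. In all cases, $\beta(A,B)\leq\frac4\pi T(A,B)$.
\end{theo}

\begin{proof}
We may assume that $W:=A\cup B$ is bounded. The finite signed measures on the finite configurations of $W$ form a commutative unital Banach algebra for the norm $\|\cdot\|_1$ and the convolution $*$ induced by superposition. For $h:W\to[-1,0]$, put
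$$Q[h]:=\int\prod_{a\in\eta}(1+h(a))\der Q(\eta).$$
Each map $Q\mapsto Q[h]$ is continuous, linear and multiplicative. Together they determine $Q$, by uniqueness of the Laplace functional. With $\Pi:=P_A*P_B$, we have $\beta(A,B)=\|P_W-\Pi\|$.

Assume that $T:=T(A,B)<\pi/2$. We define a signed measure $L$ by
$$\int f\der L:=\sum_{m,n\geq1}\frac1{m!\,n!}\int_{A^m\times B^n}\check f(x+y)\,\kappa_{m+n}(x,y)\der\mu^{m+n}.$$
It satisfies $\|L\|_1\leq2T$. The lower difference of $\eta\mapsto\prod_{a\in\eta}(1+h(a))$ is $z\mapsto\prod_{a\in z}h(a)$. By the definition of $\kappa$ and the exponential formula, we have
$$P_W[th]=\sum_{n\geq0}\frac{t^n}{n!}\int_{W^n}h^{\otimes n}\rho_n\der\mu^n=\exp\Big(\sum_{n\geq1}\frac{t^n}{n!}\int_{W^n}h^{\otimes n}\kappa_n\der\mu^n\Big)$$
as formal power series in $t$. We split the last integral according to whether the points lie in $A$ only, in $B$ only, or in both sets. This gives the formal identity
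$$P_W[th]=P_A[th]\,P_B[th]\exp(L[th]).$$
The four series converge absolutely at $t=1$, since $\E[2^{N_W}]$ and $T$ are finite. The identity therefore holds at $t=1$, and $P_W=e^L*\Pi$.

The Taylor series of $\tanh(z/2)$ has radius of convergence $\pi$, and the absolute values of its coefficients are the coefficients of $\tan(z/2)$. Since $\|L\|_1<\pi$, the identity $e^z-1=\tanh(z/2)(e^z+1)$ yields
$$P_W-\Pi=\tanh(L/2)*(P_W+\Pi).$$
As $\|P_W+\Pi\|_1=2$, we get $\|P_W-\Pi\|_1\leq2\tan T$. The last claim follows from $\tan T\leq4T/\pi$ when $T\leq\pi/4$, and from $\beta\leq1$ otherwise.
\end{proof}

Every configuration appearing in $T(A,B)$ has a point in $A$ and a point in $B$. Singling out one of its points in $A$, we obtain under the assumption of Theorem \ref{cumul} that
\begin{equation}\label{brill}
\beta_{p,\infty}(r)\leq\frac{4p}\pi\,\sup_{a\in\R^d}\sum_{n\geq1}\frac{2^n}{n!}\int_{\{\max_i\dist(a,y_i)>r\}}|\kappa_{n+1}(a,y)|\der\mu^n(y).
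\end{equation}
If $X$ is stationary and $\sum_n\frac{2^n}{n!}\int|\kappa_{n+1}(0,y)|\der\mu^n(y)<\infty$, the right-hand side tends to $0$ as $r\to\infty$, by dominated convergence. A quantitative form of Brillinger mixing thus implies $\beta$-mixing, which is a partial converse to \cite{HP}.

As an example, consider an $\alpha$-determinantal process with a locally bounded kernel $K$, not necessarily Hermitian. DPPs correspond to $\alpha=-1$ and permanental processes to $\alpha=1$. Here $\kappa_n(x)=\alpha^{n-1}\sum_\sigma\prod_iK(x_i,x_{\sigma(i)})$, where $\sigma$ runs over the $(n-1)!$ cyclic permutations. Suppose that the operator with kernel $|K(x,y)|$ has norm $\ell$ on $L^2(\mu)$, with $2|\alpha|\ell<1$. Then
$$\beta(A,B)\leq\frac{8|\alpha|}{\pi(1-2|\alpha|\ell)^2}\,\|K\|_{L^2(A\times B)}\|K\|_{L^2(B\times A)}.$$
Indeed, a cycle that meets both sets has a step from $A$ to $B$ and a step from $B$ to $A$. For each of the $n(n-1)$ positions of these two steps, the integral of $\prod_i|K(x_i,x_{\sigma(i)})|$ is the trace of a product of operators, and is at most $\ell^{n-2}\|K\|_{L^2(A\times B)}\|K\|_{L^2(B\times A)}$. Hence $T(A,B)$ is at most the product of these two norms times $\sum_{n\geq2}(n-1)(2|\alpha|)^{n-1}\ell^{n-2}$. The same trace estimate shows that $\sum_n\frac1{n!}\int_{W^n}|\kappa_n|\der\mu^n$ is finite for bounded $W$. Its exponential bounds $\E[2^{N_W}]$, so Theorem \ref{cumul} applies.

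The base $2$ in Theorem \ref{cumul} cannot be lowered, even for a qualitative conclusion.

\begin{prop}
Let $\mu$ be the Lebesgue measure, $0<R<2$ and $\varepsilon>0$. There exist a simple point process with a bounded number of points and disjoint bounded sets $A,B$ such that $\beta(A,B)>1-\varepsilon$ and
$$T_R:=\sum_{m,n\geq1}\frac{R^{m+n}}{m!\,n!}\int_{A^m\times B^n}|\kappa_{m+n}|\der\mu^{m+n}<\varepsilon.$$
\end{prop}

\begin{proof}
Let $k\geq2$ and $\delta=2^{-k-1}$. A block consists of two groups of $k$ disjoint unit cubes, one group in $A$ and the other in $B$. Each group is active with probability $\delta$, independently. If exactly one group is active, we select a uniformly random subset of its cubes. If both are, we select a uniformly random subset of even size of the $2k$ cubes. Each selected cube receives one uniform point.

Let $u_i$ and $v_i$ be the integrals of $h$ over the cubes of the two groups. The generating functional of a block is
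$$g(u)g(v)+\delta^2\prod_{i=1}^k\frac{u_iv_i}4,\qquad\text{where }g(u)=1-\delta+\delta\prod_{i=1}^k\Big(1+\frac{u_i}2\Big).$$
The terms of its logarithm that involve both groups add up to $\log(1+w)$, with $w=\delta^2\prod_i(u_iv_i/4)/(g(u)g(v))$. For a power series $F$, let $|F|_R$ be the sum of the absolute values of its coefficients, those of degree $n$ having weight $R^n$. This norm is submultiplicative. The $\kappa_n$ are constant on products of cubes, so one block contributes $|\log(1+w)|_R$ to $T_R$. From $|g-1|_R\leq1/2$ we get $|w|_R\leq4\delta^2(R/2)^{2k}\leq1/2$, and then $|\log(1+w)|_R\leq8\delta^2(R/2)^{2k}$.

We take $k\delta^{-2}$ independent blocks on disjoint cubes, so that $T_R\leq8k(R/2)^{2k}$. Call a block odd if both of its groups are occupied and its number of points is odd. Almost surely, no block of $X$ is odd. Under $P_A\otimes P_B$, the blocks are independently odd with probability $\delta^2(1/2-2^{-k})\geq\delta^2/4$. Hence $\beta(A,B)\geq1-e^{-k/4}$, and it remains to take $k$ large.
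\end{proof}

\section{Application to strongly Rayleigh point processes}\label{Sec3}

A polynomial is stable if it does not vanish when all its variables have positive imaginary part. We call $X$ strongly Rayleigh if, for all disjoint bounded sets $C_1,\dots,C_n$, the vector $(N_{C_1},\dots,N_{C_n})$ is a limit in distribution of bounded vectors of non-negative integers with stable generating polynomials.

Examples include DPPs with a Hermitian kernel \cite{BBL,GLP} and, on a lattice, the symmetric exclusion process started from a product measure, at any fixed time \cite[Theorem 5.2]{BBL}. Products of affine forms with non-negative coefficients are stable, so independently perturbed lattices are also strongly Rayleigh. Finally, stability is preserved by products and by the substitution $z\mapsto1-M+Mz$ for $M\in(0,1)$. The class is thus closed under independent superposition and independent thinning.

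\begin{theo}\label{SR}
Let $X$ be a strongly Rayleigh point process and let $A,B$ be disjoint sets. If $\E N_A<\infty$, then
\begin{equation}\label{SR1}
\beta(A,B)\leq2c(A,B)\big(1+\log(1+8\E N_A)\big).
\end{equation}
If $X$ is obtained from a strongly Rayleigh process by keeping each point independently with probability $M\in(0,1)$, then, with no restriction on $\E N_A$,
\begin{equation}\label{SR2}
\beta(A,B)\leq2c(A,B)\,\frac1M\log\frac1{1-M}.
\end{equation}
\end{theo}

When $\rho_1$ is bounded, \eqref{SR1} gives
$$\beta_{p,\infty}(r)\leq2p\big(1+\log(1+8p\|\rho_1\|_\infty)\big)\tau(r),$$
where
$$\tau(r):=\sup_x\int_{\{\dist(x,y)>r\}}|\rho_2(x,y)-\rho_1(x)\rho_1(y)|\der\mu(y).$$
For a Hermitian DPP, the integrand is $|K(x,y)|^2$. The bound on $\beta_{p,q}(r)$ in \cite[Theorem 4.1]{Poinas} contains the factor $e^{2\|K\|_\infty(p+q)}$ instead of the logarithm.

We use two facts from \cite{BBL}. First, a stable polynomial remains stable, or becomes identically zero, if we differentiate it, rescale a variable by a positive constant, identify two variables or give a real value to a variable. Second, a vector with a stable generating polynomial is negatively associated: non-decreasing functions of disjoint sets of its coordinates have non-positive covariance. This is \cite[Theorem 4.9]{BBL} for binary vectors, and the general case follows by polarization \cite[Theorem 4.7]{BBL}.

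The next two lemmas concern a finite setting. The sets $A,B$ are finite, $\mu$ is the counting measure, and $(Z,Y)=(X_A,X_B)$ has a stable generating polynomial $g(z,w)=\E[z^Zw^Y]$. A configuration $x$ of $A$ is a multi-index, and $\lambda_A(\{x\})=1/x!$. By Taylor's formula, $J_s(x)$ has the generating polynomial $w\mapsto(\partial_z^xg)((1-s)\one,w)$, where $\one=(1,\dots,1)$. We put
$$G_x(u):=(\partial_z^xg)(u\one,\one),\qquad H_x(u):=\sum_{b\in B}(\partial_{w_b}\partial_z^xg)(u\one,\one),$$
$$m_x:=\frac{H_x}{G_x},\qquad r_{x,a}:=\frac{G_{x+a}}{G_x}\quad(a\in A).$$
Thus $j_s(x)=G_x(1-s)$, and $m_x(1-s)$ is the mean number of points under $\nu_s(x)$. If $G_x\equiv0$, then $\partial_z^xg\equiv0$, and such indices are omitted from all sums. The zeros of $G_0$ are real and non-positive. We fix $t_0\geq0$ such that they all lie in $(-\infty,-t_0]$.

\begin{lem}\label{stable}
Suppose that $G_x\not\equiv0$.
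\begin{enumerate}
\item[(i)] If $G_{x+y}\not\equiv0$, then $\nu_s(x+y)\preceq\nu_s(x)$ for all $s\in[0,1)$.
\item[(ii)] Each of the functions $m_x$ and $r_{x,a}$ has the form $f(u)=f_\infty+\sum_kf_k/(u+t_k)$, with $f_\infty,f_k\geq0$ and $t_k\geq t_0$. Consequently, for $0<u<v$,
\begin{equation}\label{harnack}
f(u)-f(v)\leq\frac{v-u}{v+t_0}f(u),\qquad\frac{u+t_0}{v+t_0}|f'(u)|\leq\frac{f(u)-f(v)}{v-u}\leq|f'(u)|.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The polynomial $h:=\partial_z^xg$ is stable. So is $h((1-s)z,w)/G_x(1-s)$, which is the generating polynomial of a vector $(Z',Y')$. The law of $Y'$ is $\nu_s(x)$, and
$$\int F\der\nu_s(x+a)=\frac{\E[Z'_aF(Y')]}{\E[Z'_a]}.$$
Negative association gives $\nu_s(x+a)\preceq\nu_s(x)$, and (i) follows by iteration.

For (ii), let $\zeta$ be one of the variables. When the others are in the upper half-plane, the zeros of $h$ in $\zeta$ have non-positive imaginary part. Hence $\mathrm{Im}(\partial_\zeta h/h)\leq0$ when all variables are in the upper half-plane. Since $G_x$ is stable, this inequality extends by continuity to the points $(u\one,\one)$ with $\mathrm{Im}\,u>0$. Each of our functions $f$ is thus a real rational function with non-positive imaginary part on the upper half-plane. Such a function has the form
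$$f(u)=f_\infty-\sigma u+\sum_k\frac{f_k}{u+t_k},\qquad\sigma\geq0,\ f_k>0,\ t_k\in\R.$$
As $f\geq0$ on $(0,\infty)$, we have $\sigma=0$ and $f_\infty\geq0$.

The poles $-t_k$ are zeros of $G_x$, so it remains to show that $G_x$ has no zero in $(-t_0,\infty)$. This holds for $x=0$. If it holds for $x$, then by the above form $r_{x,a}$ is either identically zero or positive on $(-t_0,\infty)$. So it holds for $G_{x+a}=r_{x,a}G_x$ whenever $G_{x+a}\not\equiv0$. Finally, \eqref{harnack} is checked term by term.
\end{proof}

\begin{lem}\label{gronwall}
Let $c=-\Cov(|Z|,|Y|)$, $n=\E|Z|$ and $M=1/(1+t_0)$. For all $s\in[0,1)$ and $\theta>0$,
$$\sum_{k\geq1}\theta^kb_k(s)\leq\frac{c\,\theta\,e^{\theta n}}{1-Ms}.$$
In particular, $b_1(s)\leq c/(1-Ms)$.
\end{lem}

\begin{proof}
Fix $\theta$ and write $u=1-s$ and $v=1-s+\theta$. By Lemma \ref{stable}(i), \eqref{mono} and Taylor's formula,
\begin{align*}
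\sum_{k\geq1}\theta^kb_k(s)&\leq\sum_{x,y}\frac{s^{|x|}\theta^{|y|}}{x!\,y!}\big(G_{x+y}(u)m_x(u)-H_{x+y}(u)\big)\\
&=\sum_x\frac{s^{|x|}}{x!}G_x(v)\big(m_x(u)-m_x(v)\big)=:\Gamma(s).
\end{align*}
Another application of Taylor's formula gives
$$\Gamma(s)=\sum_x\frac{s^{|x|}}{x!}G_x(v)m_x(u)-H_0(1+\theta).$$
Put $d_{x,a}:=m_x(u)-m_{x+a}(u)$, which is non-negative by Lemma \ref{stable}(i). From $G_x'=\sum_aG_{x+a}$ and $H_x'=\sum_aH_{x+a}$, we get $-m_x'(u)=\sum_ar_{x,a}(u)d_{x,a}$. Differentiating the finite sum above in $s$, we find
\begin{align*}
\Gamma'(s)&=\sum_x\frac{s^{|x|}}{x!}\Big(\sum_aG_{x+a}(v)m_{x+a}(u)-G_x'(v)m_x(u)-G_x(v)m_x'(u)\Big)\\
&=\sum_x\frac{s^{|x|}}{x!}G_x(v)\sum_ad_{x,a}\big(r_{x,a}(u)-r_{x,a}(v)\big).
\end{align*}
We apply \eqref{harnack}, first to $r_{x,a}$ and then to $m_x$:
$$\sum_ad_{x,a}\big(r_{x,a}(u)-r_{x,a}(v)\big)\leq\frac\theta{v+t_0}|m_x'(u)|\leq\frac{m_x(u)-m_x(v)}{u+t_0}.$$
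Thus $\Gamma'(s)\leq\Gamma(s)/(1-s+t_0)$. In other words, $(1-s+t_0)\Gamma(s)$ is non-increasing, and $\Gamma(s)\leq\Gamma(0)/(1-Ms)$.

It remains to bound $\Gamma(0)=G_0(1+\theta)(m_0(1)-m_0(1+\theta))$. Since $m_0'(1)=-c$, the second factor is at most $c\theta$ by \eqref{harnack}. The function $G_0'/G_0=\sum_ar_{0,a}$ is non-increasing on $(0,\infty)$ and equals $n$ at $1$, so the first factor is at most $e^{\theta n}$. The bound on $b_1$ follows by dividing by $\theta$ and letting $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{SR}]
We start with the finite setting. Inequality \eqref{main2} and Lemma \ref{gronwall}, used with $t_0=0$ and $\theta=2(1-s)$, give
$$\beta(Z,Y)\leq2c\Big(\log\frac1{1-s}+e^{2(1-s)n}\Big).$$
We choose $1-s=1/(1+4n)$, so that $\xi:=2(1-s)n$ lies in $[0,1/2]$. The convex function $e^\xi-1-\log(1+2\xi)$ is non-positive at $0$ and at $1/2$, hence on this interval. Since $(1+4n)(1+2\xi)=1+8n$, we obtain
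\begin{equation}\label{fin1}
\beta(Z,Y)\leq2c\big(1+\log(1+8n)\big).
\end{equation}
If we can take $t_0=1/M-1$ with $M<1$, then \eqref{main1} and Lemma \ref{gronwall} give
\begin{equation}\label{fin2}
\beta(Z,Y)\leq2c\int_0^1\frac{\mathrm{d}s}{1-Ms}=\frac{2c}M\log\frac1{1-M}.
\end{equation}

Now let $Z$ and $Y$ be the counts of $X$ in finitely many disjoint bounded subsets of $A$ and $B$. By definition, $(Z,Y)$ is a limit in distribution of vectors with stable generating polynomials. The state space is countable, so the convergence holds in total variation and the $\beta$ coefficients converge. Each coordinate $V$ of an approximating vector has a real-rooted generating polynomial, so it is distributed as a sum of independent Bernoulli variables. In particular, $\Var V\leq\E V$ and $\E[2^V]\leq e^{\E V}$. By the first inequality, tightness forces the means to stay bounded. By the second, all moments then converge.

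Hence \eqref{fin1} holds for $(Z,Y)$. We have $|\Cov(|Z|,|Y|)|\leq c(A,B)$ and $\E|Z|\leq\E N_A$, so taking the supremum over $(Z,Y)$ proves \eqref{SR1}.

For \eqref{SR2}, we approximate the counts of the process before thinning, and we thin the approximating vectors. This replaces each variable $z$ by $1-M+Mz$, so the zeros of $G_0$ lie in $(-\infty,1-1/M]$. We conclude in the same way from \eqref{fin2}.
\end{proof}

The convergence of moments also shows that the counts of disjoint bounded sets are negatively correlated. Hence $\rho_2(x,y)\leq\rho_1(x)\rho_1(y)$ for almost all $x\neq y$, and $c(A,B)=-\Cov(N_A,N_B)$ for disjoint bounded sets. If $X$ is stationary, then for every cube $W$,
$$\int_{W^2}|\rho_2-\rho_1^2|\der\mu^2=\rho_1\mu(W)-\Var N_W\leq\rho_1\mu(W).$$
Dividing by $\mu(W)$ and letting $W$ grow gives $\tau(0)\leq\rho_1$, and so $\tau(r)\to0$. Every stationary strongly Rayleigh process with locally integrable intensity functions therefore satisfies $\beta_{p,\infty}(r)\to0$ for all $p<\infty$.

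We end this section with a lower bound. When $\rho_1$ is bounded and $p,q$ are finite, it shows that the supremum of $c(A,B)$ gives the exact order of $\beta_{p,q}(r)$. It extends \cite[Proposition 4.2]{Poinas}, which concerns DPPs with a non-negative kernel and a spectrum bounded away from $1$, and has an exponentially small constant.

\begin{prop}
Let $X$ be a strongly Rayleigh point process and let $A,B$ be disjoint sets with $\E N_A$ and $\E N_B$ finite. Then
$$\beta(A,B)\geq\frac{c(A,B)}{5(1+\E N_A)(1+\E N_B)}.$$
Moreover, if $c(A,B)>0$ and both $\E N_A$ and $\E N_B$ tend to $0$, then $\beta(A,B)/c(A,B)$ tends to $2$.
\end{prop}

\begin{proof}
Write $c=c(A,B)$, which we may assume positive. We claim that for all $a,b\in(0,1)$,
\begin{equation}\label{low}
\beta(A,B)\geq2(1-a)^{\E N_A}(1-b)^{\E N_B}(1-e^{-abc}).
\end{equation}
It is enough to prove this for bounded sets, with $\beta(N_A,N_B)$ on the left. By the approximation used above, we may also assume that $g(u,v)=\E[u^{N_A}v^{N_B}]$ is a stable polynomial.

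For fixed $v>0$, Lemma \ref{stable}(ii) applied to $g(z,vw)/g(1,v)$ shows that $-\partial_u\partial_v\log g$ is non-increasing in $u>0$. By symmetry, it is also non-increasing in $v>0$. It equals $c$ at $(1,1)$. Integrating it over $[1-a,1]\times[1-b,1]$ gives
$$g(1-a,1-b)\leq g(1-a,1)\,g(1,1-b)\,e^{-abc}.$$
The covariance of two $[0,1]$-valued functions of $N_A$ and $N_B$ is at most $\beta(N_A,N_B)/2$ in absolute value, as is seen by subtracting $1/2$ from each. We apply this to $(1-a)^{N_A}$ and $(1-b)^{N_B}$, and \eqref{low} follows from Jensen's inequality.

Now take $a=1/(1+\E N_A)$ and $b=1/(1+\E N_B)$. Both powers in \eqref{low} are at least $1/e$. Since variances are bounded by means, $c\leq\sqrt{\E N_A\,\E N_B}$ and $abc\leq1/4$. Thus $1-e^{-abc}\geq\frac78abc$, and the first claim follows from $7/(4e^2)>1/5$. When both means tend to $0$, the right-hand side of \eqref{low} is equivalent to $2c$, and so is that of \eqref{SR1}.
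\end{proof}

\section{Application to attractive point processes}\label{Sec4}

Let $\mu$ be the Lebesgue measure and let $W$ be a bounded set. If a law has a positive density $f$ with respect to $\lambda_W$, its Papangelou intensity is $\gamma(a,\eta):=f(\eta+a)/f(\eta)$. The law is called attractive if $\gamma$ is non-decreasing in $\eta$. In this case, Theorem \ref{main} reduces \eqref{poinas} to its first term.

\begin{theo}\label{attr}
Suppose that $X_W$ has a positive density with respect to $\lambda_W$, and that its Papangelou intensity is bounded and non-decreasing. Then, for all disjoint $A,B\subset W$,
$$\beta(A,B)\leq2\Cov(N_A,N_B)\leq2c(A,B).$$
\end{theo}

\begin{proof}
We use the FKG--Holley--Preston inequality for point processes \cite{GK}, for laws with positive densities and bounded Papangelou intensities. It states that if $\gamma_1(a,\eta)\leq\gamma_2(a,\eta')$ whenever $\eta\subset\eta'$, then the first law is stochastically dominated by the second. It also states that non-decreasing functions are positively correlated under an attractive law.

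Fix $s\in(0,1)$. Given $X^s=x$, the configuration $X_W-X^s$ has the law
$$Q_x(\mathrm{d}\zeta)=j_s(x)^{-1}(1-s)^{|\zeta_A|}f(x+\zeta)\,\lambda_W(\mathrm{d}\zeta).$$
Its Papangelou intensity is $(1-s\one_A(a))\gamma(a,x+\zeta)$, which is non-decreasing in both $x$ and $\zeta$. Hence $Q_x$ is stochastically non-decreasing in $x$, and so is its restriction $\nu_s(x)$ to $B$. It follows that
$$m(x):=\int|\zeta_B|\der Q_x(\zeta)\qquad\text{and}\qquad r_a(x):=\frac{j_s(x+a)}{j_s(x)}=\int\gamma(a,x+\zeta)\der Q_x(\zeta)$$
are non-decreasing in $x$. They are bounded because $\gamma$ is. The Papangelou intensity of $X^s$ is $s\,r_a(x)$, so $X^s$ is attractive.

By \eqref{split}, for every $F\geq0$,
$$\int s^{|x|}\int_A\Big(\int F\der J_s(x+a)\Big)\der\mu(a)\der\lambda_A(x)=\E[N_AF(X_B)].$$
Put $\Lambda:=\int_Ar_a\der\mu(a)$. The choice $F=1$ gives $\E[\Lambda(X^s)]=\E N_A$, and we also have $\E[m(X^s)]=\E N_B$. Using \eqref{mono}, the choice $F(\eta)=|\eta|$, and then the positive correlation of $\Lambda(X^s)$ and $m(X^s)$, we get
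\begin{align*}
b_1(s)&\leq\int s^{|x|}\int_Aj_s(x+a)\big(m(x+a)-m(x)\big)\der\mu(a)\der\lambda_A(x)\\
&=\E[N_AN_B]-\E[\Lambda(X^s)m(X^s)]\leq\Cov(N_A,N_B).
\end{align*}
The result follows from \eqref{main1}.
\end{proof}

An example is the attractive area-interaction process. Its Papangelou intensity is $\gamma(a,\eta)=z\exp(-\theta\mu(D_a\setminus\bigcup_{b\in\eta}D_b))$, where $D_a$ is the unit ball centred at $a$. Theorem \ref{attr} applies for all $z>0$ and $\theta\geq0$, in every bounded window.

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman, S. Warzel, Entanglement entropy bounds for pure states of rapid decorrelation, arXiv:2406.10194.

\bibitem{ABZ} K. Alishahi, M. Barzegar, M. Zamani, On tail triviality of negatively dependent stochastic processes, arXiv:2203.03935.

\bibitem{BC} A. D. Barbour, V. \v{C}ekanavi\v{c}ius, Total variation asymptotics for sums of independent integer random variables, Ann. Probab. 30 (2002) 509--545.

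\bibitem{Berbee} H. Berbee, Random Walks with Stationary Increments and Renewal Theory, Mathematical Centre Tracts 112, Amsterdam, 1979.

\bibitem{BYY} B. B{\l}aszczyszyn, D. Yogeshwaran, J. E. Yukich, Limit theory for geometric statistics of point processes having fast decay of correlations, Ann. Probab. 47 (2019) 835--895.

\bibitem{BBL} J. Borcea, P. Br\"and\'en, T. M. Liggett, Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. 22 (2009) 521--567.

\bibitem{Bradley} R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107--144.

\bibitem{Bufetov} A. I. Bufetov, Decay of correlations for multiplicative functionals of determinantal point processes, arXiv:2611.01379.

\bibitem{CE} Y. Chen, R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, in: 63rd IEEE Symposium on Foundations of Computer Science, 2022.

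\bibitem{FLQ} S. Fan, L. Liao, Y. Qiu, Stationary determinantal processes: $\psi$-mixing property and $L^q$-dimensions, arXiv:1911.04718.

\bibitem{GK} H.-O. Georgii, T. K\"uneth, Stochastic comparison of point random fields, J. Appl. Probab. 34 (1997) 868--881.

\bibitem{GLP} S. Ghosh, T. M. Liggett, R. Pemantle, Multivariate CLT follows from strong Rayleigh property, in: Proceedings of ANALCO, SIAM, 2017, pp. 139--147.

\bibitem{Heinrich} L. Heinrich, On the strong Brillinger-mixing property of $\alpha$-determinantal point processes and some applications, Appl. Math. 61 (2016) 443--461.

\bibitem{HLS} L. Heinrich, S. L\"uck, V. Schmidt, Non-parametric asymptotic statistics for the Palm mark distribution of $\beta$-mixing marked point processes, arXiv:1205.5044.

\bibitem{HP} L. Heinrich, Z. Pawlas, Absolute regularity and Brillinger-mixing of stationary point processes, Lith. Math. J. 53 (2013) 293--310.

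\bibitem{MP} M. Michelen, W. Perkins, Strong spatial mixing for repulsive point processes, arXiv:2202.08753.

\bibitem{PP} R. Pemantle, Y. Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, Combin. Probab. Comput. 23 (2014) 140--160.

\bibitem{Poinas} A. Poinas, A bound of the $\beta$-mixing coefficient for point processes in terms of their intensity functions, Statist. Probab. Lett. 148 (2019) 88--93; arXiv:1806.05910.

\bibitem{PDL} A. Poinas, B. Delyon, F. Lavancier, Mixing properties and central limit theorem for associated point processes, Bernoulli 25 (2019) 1724--1754.

\end{thebibliography}

\end{document}
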